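# Determining structural identifiability from the coupling alone: a dichotomy for analytic hybrid models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *generalized constraint* (*GC*) model couples a knowledge-driven submodel with a data-driven one, and it may be unidentifiable although both submodels are identifiable. This paper determines which couplings are responsible. We consider real-analytic submodels with finitely many, disjoint parameters, whose outputs are combined pointwise by a known analytic function. Our identifiability results concern generic parameter values. First, for two scalar submodels, we prove a dichotomy. A coupling that is addition up to changes of variables can make all parameters of one submodel redundant. Every other coupling creates no redundancy, provided that one submodel has a fixed value at one input where the coupling is nondegenerate. Second, without this proviso, every other coupling creates at most one redundant parameter between two scalar submodels of positive rank, whatever their sizes. This bound is sharp. Third, almost every perturbation of an input-independent coupling by a random entire function makes the output determine both submodel functions globally. One such coupling works for all pairs of submodels of positive rank that are not both constant in the input.

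*Keywords:* Identifiability; Generalized constraint model; Coupling operation; Parameter redundancy; Web curvature

## 1. Introduction

Scientific models increasingly combine a known mechanism with a component learned from data. Ran and Hu [1], following [2,3], describe such a GC model as

$$y=a(x,\theta)\oplus b(x,w),\tag{1}$$

where $a$ is the *knowledge-driven* (*KD*) submodel, $b$ is the *data-driven* (*DD*) submodel and $\oplus$ is a coupling operation. The parameter $\theta$ has a physical meaning, so its value matters. The difficulty that motivates [1–3] is that a change of $w$ may compensate for a change of $\theta$, even if each submodel is identifiable by itself.

Earlier work approaches this difficulty in three ways.

(a) *Testing a given model.* One computes the rank of a Fisher information matrix or of a derivative matrix [1,2,4,5]. The test must be repeated whenever either submodel changes.

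(b) *Treating the learned part as an arbitrary function.* Loman et al. [6] develop this approach for differential equations. They show in particular that an unrestricted additive term absorbs the mechanistic parameters.

(c) *Changing the estimation procedure.* Orthogonality constraints [7], norm penalties [8] and sharpness-aware training [9] favor one decomposition of the output over the others.

We ask instead what can be guaranteed from $\oplus$ alone, for all submodels at once. Throughout, the submodels are real-analytic, have finitely many parameters and are coupled pointwise. They may be deep networks with analytic activations, or analytic solution maps of differential equations. The contributions are the following.

(1) For two scalar submodels, one explicit function $\kappa$ of the coupling decides the matter. If $\kappa\equiv0$, one submodel can absorb the other completely. If $\kappa\not\equiv0$ and one submodel is fixed at one nondegenerate input, there is no compensation at generic parameters (Theorem 1).

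(2) Almost every coupling, in a sense made precise below, preserves global identifiability at almost every parameter. This holds simultaneously for all submodels of positive rank that are not all constant in the input. Vector-valued submodels are allowed here (Theorem 2).

(3) If $\kappa\not\equiv0$, two scalar submodels of positive rank lose at most one parameter through the coupling, with no condition at any input (Theorem 3).

For example, take any analytic KD submodel $a$, any analytic network $B$, any input $x_0$ and any $\varepsilon>0$. If $\theta$ is generically locally identifiable in $a$, then it remains so in

$$y=a(x,\theta)+\bigl(1+\varepsilon\,a(x,\theta)^2\bigr)\bigl(B(x,w)-B(x_0,w)\bigr).\tag{2}$$

This is false for $\varepsilon=0$.

The closest mathematical precedent lies outside identifiability theory. Elekes and Rónyai [10] proved that a bivariate polynomial expands finite Cartesian products unless it is a disguised sum or product. Raz and Zahl [11] proved a version for analytic functions and Hausdorff dimension, using the same curvature $\kappa$. Theorem 3 is an analogue for the dimension of families of functions, with the optimal bound. For finite sets, the conjectured near-optimal expansion is false [12]. To our knowledge the results below are new, and their proofs do not use these combinatorial theorems.

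Section 2 gives the definitions. Section 3 proves the criterion for couplings. Section 4 treats global identifiability, and Section 5 treats parameter redundancy. Section 6 concludes.

## 2. Models and definitions

A *model* is a real-analytic map $g:X\times P\to\mathbb R^m$, where the input space $X\subset\mathbb R^n$ and the parameter space $P\subset\mathbb R^k$ are open and connected. For $\pi\in P$, let

$$\mathcal N_\pi(g)=\Bigl\{\xi\in\mathbb R^k:\ \sum_i\xi^i\,\frac{\partial g}{\partial\pi_i}(x,\pi)=0\ \text{ for all }x\Bigr\}.$$

**Definition 1.** The *rank* of $g$ is $\operatorname{rk}g=\max_\pi\,(k-\dim\mathcal N_\pi(g))$.

Thus $k-\operatorname{rk}g$ is the number of redundant parameters, as in [1,5]. The following facts are standard.

**Lemma 1.** *The maximum in Definition 1 is attained outside a proper analytic subset of $P$. Near a point where it is attained, the spaces $\mathcal N_\pi(g)$ are spanned by analytic vector fields. They are the tangent spaces of the level sets of $\pi\mapsto g(\cdot,\pi)$.*

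**Proof.** At such a point, choose finitely many inputs $x_l$ so that the Jacobian of $\pi\mapsto(g(x_l,\pi))_l$ has a nonzero minor of size $\operatorname{rk}g$. Wherever this minor is nonzero, the kernel of the Jacobian equals $\mathcal N_\pi(g)$, by inclusion and comparison of dimensions. Now apply Cramer's rule and the constant rank theorem. □

Let $U,V$ be open intervals. A *coupling* is an analytic function $F(x,u,v)$ on $X\times U\times V$ with $F_u\not\equiv0$ and $F_v\not\equiv0$. Given submodels $a:X\times\Theta\to U$ and $b:X\times W\to V$, the GC model is

$$c(x,\theta,w)=F\bigl(x,a(x,\theta),b(x,w)\bigr).$$

**Definition 2.** The *coupling defect* is $\delta=\operatorname{rk}a+\operatorname{rk}b-\operatorname{rk}c$.

At a generic point, $\delta$ is the dimension of $\mathcal N(c)/(\mathcal N(a)\oplus\mathcal N(b))$. It counts the redundancy created by the coupling and ignores any redundancy inside a submodel. If $\delta=0$, Lemma 1 shows that near a generic parameter the output function determines both submodel functions.

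**Definition 3.** Put

$$r=\frac{F_v}{F_u},\qquad \kappa=\frac{\partial^2\log|r|}{\partial u\,\partial v}.\tag{3}$$

The coupling is *flat* if $\kappa\equiv0$, and *curved* otherwise.

Up to normalization, $\kappa$ is the classical Blaschke curvature of the web formed by the level curves of $u$, $v$ and $F$ [11,13]. Near a point where $F_uF_v\ne0$, flatness means that $r=\psi_v(x,v)/\varphi_u(x,u)$ for some $\varphi,\psi$. Equivalently,

$$F=G\bigl(x,\varphi(x,u)+\psi(x,v)\bigr),\qquad \varphi_u\psi_v\neq0.\tag{4}$$

Table 1 shows that the familiar couplings are flat.

**Table 1.** Some couplings.

| Coupling | $\kappa$ |
|---|---|
| $u+v$, $\ uv$, $\ u/v$, $\ u^v$ | $0$ |
| $uv/(u+v)$, $\ u+v-uv$, $\ \log(e^u+e^v)$ | $0$ |
| $\lambda(x)u+(1-\lambda(x))v$ | $0$ |
| $u+v+\varepsilon u^2v$ | $-2\varepsilon/(1+2\varepsilon uv)^2$ |
| $u^2+uv+v^2$ | $2/(2u+v)^2-2/(u+2v)^2$ |

**Definition 4.** An input $x_0$ is an *anchor* if both of the following hold:

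- at least one of $a(x_0,\theta)$ and $b(x_0,w)$ does not depend on its parameter;
- $F_uF_v\neq0$ at $(x_0,a(x_0,\theta),b(x_0,w))$ for some $(\theta,w)$.

A known initial value gives the first condition. It can also be arranged by subtracting $B(x_0,w)$ from a network $B(x,w)$.

**Remark.** These definitions cover both the deterministic and the stochastic framework of [1]. Suppose that $y=c+\text{standard Gaussian noise}$, and that $x$ has a positive density on a closed ball in $X$. The Fisher information matrix is $\mathbb E[\nabla c\,\nabla c^{\mathrm T}]$, and its kernel is $\mathcal N(c)$. The Kullback–Leibler divergence between two parameters is $\frac12\mathbb E(c-c')^2$, which vanishes exactly when the output functions agree.

## 3. Identifiability criterion for couplings

The tests in [1,2,5] look for a vector field on the parameter space that annihilates a given model. We show that, in the presence of an anchor, curvature forces every such field to annihilate each submodel separately.

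**Theorem 1.** *Let $F$ be a coupling.*

*(i) If $F$ is curved, then $\delta=0$ for every pair of scalar submodels that has an anchor.*

*(ii) If $F$ is flat, then for all $p,q\ge1$ there are submodels of ranks $p$ and $q$, defined on an open subset of $X$ and having an anchor, for which $\delta=\min(p,q)$.*

**Proof of (ii).** Use (4) near a point $(x_0,u_0,v_0)$ where $F_uF_v\neq0$, normalized by $\varphi(x,u_0)=\psi(x,v_0)=0$. Let $\lambda$ be the first coordinate of $x-x_0$. For $x$ near $x_0$ and small parameters, define $a$ and $b$ by

$$\varphi(x,a)=\sum_{i=1}^p\theta_i\lambda^i,\qquad \psi(x,b)=\sum_{j=1}^qw_j\lambda^j.$$

Then $x_0$ is an anchor, and the ranks of $a,b,c$ are $p,q,\max(p,q)$. □

The proof of (i) needs two lemmas. The first shows that compensation forces the input to enter through a projective variety. The second is used to control poles on that variety.

We first set up the argument. Write $a_i=\partial a/\partial\theta_i$ and $b_j=\partial b/\partial w_j$. Suppose that $F$ is curved, $x_0$ is an anchor and $\delta>0$. Choose a parameter at which the three ranks are attained and $F_uF_v\ne0$ at the anchor. Near it, Lemma 1 gives analytic fields

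$$\alpha=\sum_i\alpha^i(\theta,w)\,\partial_{\theta_i},\qquad \beta=\sum_j\beta^j(\theta,w)\,\partial_{w_j}$$

with $(\alpha+\beta)c=0$ and $(\alpha a,\beta b)\not\equiv(0,0)$.

Restrict $x$ to a generic line through $x_0$, with $x_0$ as origin. This preserves the nonvanishing of $(\alpha a,\beta b)$ and of $\kappa$. After complexifying and shrinking the domains, we have the following situation.

> **(H)** $D\ni0$, $U$ and $V$ are discs, and $\Theta$ and $W$ are polydiscs. The function $r$ is holomorphic and nowhere zero on $D\times U\times V$, and $\kappa=\partial_u(r_v/r)\not\equiv0$. The maps $a:D\times\Theta\to U$, $b:D\times W\to V$ and the fields $\alpha,\beta$ are holomorphic, and
> $$\alpha a+r(x,a,b)\,\beta b=0,\qquad \alpha a\not\equiv0,\qquad \alpha a|_{x=0}=0.\tag{5}$$

We must show that (H) is impossible. Note that (H) is preserved when the two submodels are exchanged and $r$ is replaced by $1/r$.

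Let $\mathcal M(P)$ denote the field of meromorphic functions on a connected complex manifold $P$. For a field $K$ with $\mathbb C\subset K\subset\mathcal M(D)$, let $K_P$ be the subfield of $\mathcal M(D\times P)$ generated by $K$ and $\mathcal M(P)$. Call a function *separable* if it lies in some $K_P$. In that case $K$ can be taken finitely generated over $\mathbb C$.

The next proof uses the flow-out construction of control theory [14].

**Lemma 2.** *If (H) can hold, then it can hold with $a_1\not\equiv0$, $b_1\not\equiv0$ and all ratios $a_i/a_1$ and $b_j/b_1$ separable.*

**Proof.** Call a connected, locally closed complex submanifold $M\subset\Theta$ *good* if:

- $\alpha a\not\equiv0$ on $D\times M\times W$;
- on $D\times M$, the full covector $d_\theta a=\sum_i a_i\,d\theta_i$ is proportional to one with separable coefficients.

A suitable single point is good. Take a good $M$ of maximal dimension.

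We claim that $\alpha(\cdot,w)$ is tangent to $M$ for every $w$. Otherwise there are $\theta^*\in M$ and $w$ such that $\alpha(\theta^*,w)$ is not tangent to $M$ and $\alpha a(\cdot,\theta^*,w)\not\equiv0$, because both conditions are open and dense. Fix this $w$. Let $\phi_\tau$ be the local flow of $\alpha(\cdot,w)$, and put

$$\omega=\frac{d_\theta a}{r(x,a,b(x,w))}.$$

For each $x$ this form is closed, since its denominator depends on $\theta$ only through $a$. By (5), $\omega(\alpha)=-\beta b$. Cartan's formula therefore gives

$$\phi_\tau^*\omega-\omega=-\sum_jb_j(x,w)\;d_\theta\!\int_0^\tau\beta^j(\phi_{\tau'}\theta,w)\,d\tau'.\tag{6}$$

The coefficients on the right are separable functions of $x$ and $(\theta,\tau)$. The form $\omega=-(\beta b)\,d_\theta a/(\alpha a)$ has separable coefficients on $D\times M$. The derivative of $\phi_\tau$ is invertible and independent of $x$. Hence (6) shows that $\omega$ has separable coefficients on $D\times M'$, where

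$$M'=\{\phi_\tau\theta:\ \theta\in M\text{ near }\theta^*,\ \tau\text{ near }0\}.$$

Thus $M'$ is good and has larger dimension than $M$. This proves the claim.

We may now replace $\Theta$ by a coordinate polydisc in $M$, and (H) still holds. Apply the same argument to $W$, which does not affect $a$. Since $\alpha a$ and $\beta b$ are nonzero, the coordinates can be numbered so that $a_1$ and $b_1$ are nonzero. □

Assume from now on the conclusion of Lemma 2. Fix a finitely generated $K$ such that

$$t=\frac{d_\theta a}{a_1}=\sum_it_i\,d\theta_i,\qquad s=\frac{d_wb}{b_1}=\sum_js_j\,dw_j$$

have coefficients in $K_\Theta$ and $K_W$, respectively. Here $t_1=s_1=1$. By (5),

$$R:=\frac{r(x,a,b)\,b_1}{a_1}=-\frac{t(\alpha)}{s(\beta)}\in K_{\Theta\times W}.\tag{7}$$

Since $a_1$ does not involve $w$ and $b_1$ does not involve $\theta$,

$$\partial_{\theta_i}\partial_{w_j}\log R=\kappa(x,a,b)\,a_ib_j=\Lambda\,t_is_j,\qquad \Lambda:=\partial_{\theta_1}\partial_{w_1}\log R.\tag{8}$$

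The map $(x,\theta,w)\mapsto(x,a,b)$ is a submersion where $a_1b_1\neq0$. Hence $\kappa(x,a,b)\not\equiv0$ and $\Lambda\ne0$.

By resolution of singularities, $K=\mathbb C(Y)$ for a connected smooth projective variety $Y$. Functions of $x$ that are linearly independent over $\mathbb C$ remain so over $\mathcal M(P)$, as one sees by fixing a generic parameter. The same is true of functions on $Y$. Therefore

$$K_P=\operatorname{Frac}\bigl(K\otimes_{\mathbb C}\mathcal M(P)\bigr)$$

embeds in both $\mathcal M(D\times P)$ and $\mathcal M(Y\times P)$. The two embeddings commute with parameter derivatives and with fixing generic parameter values. We use the first at the anchor and the second for compactness.

**Lemma 3.** *Suppose that some $t_i$ depends on $x$. For each fixed $w$ outside a proper analytic subset of $W$, the form $\eta=t/R$ equals $d_\theta\chi$ for some $\chi\in K_\Theta$.*

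**Proof.** Put $f=\partial_{w_1}\log R$ and $h=\Lambda R$. Fix a generic $w$, so that $b_1(\cdot,w)\ne0$, the $s_j$ specialize to elements of $K$, the function $f$ specializes to an element of $K_\Theta$, and $R,h,s(\beta)$ specialize to nonzero elements of $K_\Theta$. By (7) and (8),

$$d_\theta f=h\eta\ne0,\qquad \eta(\alpha)=-\sum_js_j\,\beta^j(\theta,w)\neq0.\tag{9}$$

Moreover $f=\hat f(x,a)$, $h=\hat h(x,a)$ and $\eta=\hat\eta(x,a)\,d_\theta a$, where

$$\hat f=\frac{r_v}{r}\,b_1+\frac{\partial_{w_1}b_1}{b_1},\qquad \hat h=\kappa\,r\,b_1^2,\qquad \hat\eta=\frac1{r\,b_1}.$$

Here $r$, $r_v$ and $\kappa$ are evaluated at $(x,u,b(x,w))$. These three functions are meromorphic on $D\times U$, with poles only on lines $x=\text{const}$.

*Step 1: $f$ and $h$ are algebraically dependent over $K$.* We use a dimension count of the type introduced by Siegel [15]. Let $d=\dim Y$, which is positive by hypothesis. For a divisor $H$, write $L(H)$ for the space of functions in $K$ with poles bounded by $H$. For a sufficiently large effective very ample $H$, we have

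$$f=f_1/f_0,\qquad h=f_2/f_0,\qquad f_0,f_1,f_2\in L(H)\otimes\mathcal O(\Theta),$$

where $\mathcal O(\Theta)$ is the ring of holomorphic functions. Let $E_N$ be the $\mathbb C$-span of the products $\ell f_0^if_1^jf_2^l$ with $\ell\in L(NH)$ and $i+j+l=N$. Then $E_N\subset L(2NH)\otimes\mathcal O(\Theta)$. If $f$ and $h$ were algebraically independent, we would have

$$\dim E_N=\binom{N+2}{2}\dim L(NH)\ge C N^{d+2}\tag{10}$$

for some $C>0$ and all large $N$.

Say that $t_2$ depends on $x$. Choose $\theta^0$ so that $f_0(\cdot,\theta^0)$ and $a_1(\cdot,\theta^0)$ are nonzero and $t_2(\cdot,\theta^0)\in K$ is nonconstant. Every nonzero $e\in E_N$ has the form $f_0^N\hat e(x,a)$. Expand $\hat e(x,u)$ in powers of $u-a(x,\theta^0)$. This shows that the Taylor series of $e$ at $\theta^0$ begins with a term

$$e_*(x)\Bigl(\sum_it_i(x,\theta^0)(\theta_i-\theta^0_i)\Bigr)^m,\qquad e_*\neq0.$$

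All Taylor coefficients of $e$ lie in $L(2NH)$. In particular $e_*$ and $e_*\,t_2(\cdot,\theta^0)^m$ do. So the polar divisor of $t_2(\cdot,\theta^0)^m$ is bounded by $\operatorname{div}e_*+2NH$. Taking degrees with respect to $H$ gives $m\le2N\,H^d$.

Filter $E_N$ by the order $m$. Each graded piece embeds in $L(2NH)$ through $e\mapsto e_*$. Hence $\dim E_N=O(N^{d+1})$, which contradicts (10).

In the remaining steps we may replace $K$ by a finite extension $K'$, and $Y$ by a smooth model of $K'$. Indeed, by the Newton–Puiseux theorem, $K'$ consists of meromorphic functions on a small disc after a substitution $x\mapsto x^N$. This substitution preserves (H). The conclusion descends to $K$: apply a $K$-linear projection $K'\to K$ to a primitive in $K'_\Theta=K'\otimes_KK_\Theta$.

Since $d_\theta f\ne0$, the function $f$ is transcendental over $K$. We may thus assume that $K(f,h)$ is the function field of an absolutely irreducible curve $\mathcal C$ over $K$.

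*Step 2: $\mathcal C$ has genus zero.* We use the classical fact that a projective variety carries only countably many irrational pencils, in the following Hodge-theoretic form (see [16] for the background).

The functions $f,h$ involve only a finitely generated subfield $\mathbb C(Z)\subset\mathcal M(\Theta)$, where $Z$ is smooth and projective. Regard them as rational functions on $Y\times Z$. Suppose that the genus is positive. For $y$ in a dense Zariski open subset of $Y$, the pair $(f,h)(y,\cdot)$ defines a nonconstant rational map from $Z$ to a smooth projective curve $\mathcal C_y$ of that genus. Such a map is a morphism. It embeds $H^1(\mathcal C_y,\mathbb Q)$ as a nonzero Hodge substructure $\Gamma_y\subset H^1(Z,\mathbb Q)$.

There are only countably many rational subspaces. Hence $\Gamma_y$ equals one subspace $\Gamma$ for a Zariski dense set of $y$. Choose a nonzero holomorphic one-form $\zeta$ on $Z$ whose class lies in $\Gamma\otimes\mathbb C$. For each of these $y$, it is the pullback of a form on $\mathcal C_y$, so $\zeta\wedge d_Zf(y,\cdot)=0$. By density, $d_Zf=\lambda\zeta$ for some $\lambda\in\mathbb C(Y\times Z)$.

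The inclusion $\mathbb C(Z)\subset\mathcal M(\Theta)$ turns this into $d_\theta f=\lambda\zeta'$, where the form $\zeta'$ is independent of $x$. Then $t=d_\theta f/\partial_{\theta_1}f$ is independent of $x$, contrary to hypothesis.

*Step 3: $\eta$ has only one pole on $\mathcal C$.* After a further finite extension, $K(f,h)=K(z)$. By (9), $\eta=\rho(z)\,d_\theta z$ for a nonzero rational function $\rho$ over $K$. We may assume that all poles of $\rho(z)\,dz$ on $\mathbb P^1$ are defined over $K$.

Suppose that there are two distinct poles. Move them to $0$ and $\infty$ by a Möbius transformation over $K$. The rational function $Q(z)=1/(z\rho(z))$ is then finite at both points. Put

$$\mu:=\frac{\alpha z}{z}=Q(z)\,\eta(\alpha)\neq0.\tag{11}$$

First consider $\mu$ on $Y\times\Theta$. By the first expression in (11), an irreducible polar hypersurface $S$ of $\mu$ must be a zero or pole of $z$. It cannot have the form $S_0\times\Theta$, since $\alpha$ annihilates a local equation of such a hypersurface. Consequently all nonzero elements of $K$ are units at a generic point of $S$. Then $Q(z)$ is regular there, and so is $\eta(\alpha)$ by (9). The second expression in (11) shows that $S$ is not a pole after all. Thus $\mu$ is holomorphic on $Y\times\Theta$. As $Y$ is compact, $\mu$ depends on $\theta$ only.

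Next write $z=\hat z(x,a)$ with $\hat z\in\mathcal M(D\times U)$, which is possible because $z\in K(f,h)$. Then

$$\hat\mu:=\frac{\partial_u\hat z}{\hat z}=Q(\hat z)\,\hat\eta.$$

The same reasoning applies. A polar curve of $\hat\mu$ must be a zero or pole of $\hat z$ other than a line $x=\text{const}$, and along such a curve $Q(\hat z)\hat\eta$ is regular. So $\hat\mu$ is holomorphic on $D\times U$. Hence $\mu=\hat\mu(x,a)\,\alpha a$ vanishes at $x=0$, by (5). Since $\mu$ is independent of $x$, it is zero. This contradicts (11).

The form $\rho(z)\,dz$ therefore has only one pole, which we move to $\infty$. Then $\rho$ is a polynomial, and $\chi=\int\rho(z)\,dz$ is the required primitive. □

**Proof of Theorem 1(i).** Assume (H), and consider

$$\Phi:=\kappa(x,a,b)\,(\alpha a)(\beta b)=\sum_{i,j}\alpha^i\beta^j\,\partial_{\theta_i}\partial_{w_j}\log R=\Lambda\,t(\alpha)\,s(\beta).\tag{12}$$

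This is a nonzero element of $K_{\Theta\times W}$. It is holomorphic on $D\times\Theta\times W$ and vanishes at $x=0$. We obtain a contradiction by showing that it is independent of $x$. Since $Y$ is compact, it suffices to show that $\Phi$ has no pole along any irreducible hypersurface $S\subset Y\times\Theta\times W$ that is not of the form $Y\times S_0$.

Near a generic point of $S$, take a reduced local equation $\sigma$, and write $R=\sigma^m\cdot(\text{unit})$ with $m\in\mathbb Z$. If $m=0$, the middle expression in (12) is regular. If $d_\theta\sigma$ vanishes on $S$, then $S$ is invariant under the fields $\partial_{\theta_i}$, and $\sigma$ can be chosen independent of $\theta$. The middle expression is again regular. The same holds if $d_w\sigma$ vanishes on $S$.

In the remaining case, neither $d_\theta\sigma$ nor $d_w\sigma$ vanishes identically on $S$. Then $t$ and $s$ are regular along $S$, because the poles of $t$ do not depend on $w$ and those of $s$ do not depend on $\theta$. By (7), the product $t(\alpha)s(\beta)$ vanishes to order at least $|m|$. The function $\Lambda$ has a pole of order at most two. Hence

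$$\operatorname{ord}_S\Phi\ge|m|-2.$$

It remains to exclude $m=\pm1$. Exchanging the submodels replaces $R$ by $1/R$, so it is enough to exclude $m=1$.

Suppose that $m=1$. If $t$ is independent of $x$, then $t(\alpha)$ is a nonzero function of $(\theta,w)$ alone that vanishes on $S$. This forces $S=Y\times S_0$, which was excluded.

Otherwise Lemma 3 applies. Near a generic point of $S$ we have $d_\theta\sigma\ne0$, so $S$ projects submersively to $W$. We may therefore choose such a point whose $w$-coordinate is allowed in Lemma 3. For this $w$, the form $d_\theta\chi=t/R$ has a pole of order exactly one along $\sigma=0$. This is impossible. If $\chi$ is regular along $\sigma=0$, then so is $d_\theta\chi$. If $\chi$ has a pole of order $l\ge1$, then $d_\theta\chi$ has a pole of order $l+1\geq2$, because $d_\theta\sigma\neq0$. □

**Example 1.** Model (2) has $F=u+v+\varepsilon u^2v$, which is curved, and $b(x_0,w)=0$. At $v=0$ we have $F_uF_v=1+\varepsilon u^2>0$, so $x_0$ is an anchor. Hence $\delta=0$ for all analytic $a$ and $B$. The network may have any finite depth and width and may be redundant itself. It may even contain a copy of the KD submodel.

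**Example 2.** In (2), take $a=\theta x$, $B=wx$ and $x_0=0$. Then

$$c=(\theta+w)x+\varepsilon\theta^2w\,x^3.$$

The two coefficients have Jacobian determinant $\varepsilon\theta(\theta-2w)$. Thus $\delta=0$, but the rank drops at special parameters. Moreover, the full-rank points $(3,4)$, $(6,1)$ and $(-2,9)$ give the same output. So curvature alone does not imply global identifiability, even generically.

## 4. Global identifiability for generic couplings

Global identifiability is the main concern of [1]. Example 2 shows that it needs more than generic full rank. So does Example 4 of [1], whose summary is unchanged when its two parameters are exchanged. We now show that it can be obtained from one coupling, chosen before the submodels are.

Let $F_0$ be analytic on an open set $\Omega\subset\mathbb R^\ell$, and let $\varepsilon>0$. Put

$$F(u)=F_0(u)+\sum_{I\in\mathbb N^\ell}\varepsilon_I\frac{u^I}{I!},\tag{13}$$

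where the $\varepsilon_I$ are independent and uniform on $[-\varepsilon,\varepsilon]$. The series is entire. Write $F_I=\partial^IF$, and let $M_\nu$ be the number of multi-indices with $|I|\le\nu$. The next lemma is a variant of Le Gal's generic transcendence property [17].

**Lemma 4.** *With probability one, $F$ has the following property. For every $\nu$ and all distinct nonconstant analytic maps $g_1,\dots,g_s:X\to\Omega$, the functions $F_I\circ g_i$ with $|I|\le\nu$ and $i\le s$ have transcendence degree at least $s(M_\nu-\ell)$ over $\mathbb R$.*

**Proof.** Write $M=M_\nu$. We first prove that, almost surely, for all $\nu$, all $N$ and all distinct points $u_1,\dots,u_N\in\Omega$,

$$\operatorname{trdeg}_{\mathbb Q}\{F_I(u_l):|I|\le\nu,\ l\le N\}\ge N(M-\ell).\tag{14}$$

Fix $\nu$, $N$ and an algebraic set $Z\subset\mathbb R^{NM}$, defined over $\mathbb Q$, of dimension less than $N(M-\ell)$. By Hermite interpolation, polynomials of some fixed degree realize all $\nu$-jets at any $N$ distinct points. Condition on the coefficients $\varepsilon_I$ above this degree.

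The map from the remaining coefficients and the points $(u_l)$ to the jets $(F_I(u_l))$ is a submersion. The preimage of $Z$ thus has codimension greater than $N\ell$, and its projection to the coefficients is null. By Fubini's theorem, the jets almost surely avoid $Z$. There are countably many triples $(\nu,N,Z)$, so (14) follows.

Now let $e$ be the transcendence degree in the statement. The vector $(F_I(g_i(x)))_{I,i}$ stays in a variety of dimension $e$. This variety is defined over a field of some finite transcendence degree $\tau$ over $\mathbb Q$. The $g_i$ are distinct, analytic and nonconstant, so we can successively choose $N$ inputs whose $sN$ images are all distinct. By (14),

$$Ne+\tau\ge sN(M-\ell).$$

Let $N\to\infty$. □

**Theorem 2.** *With probability one, the function (13) has the following property. Let $g=(g^1,\dots,g^\ell):X\times P\to\Omega$ be any model, in any dimensions, that is not constant in $x$ and satisfies $\operatorname{rk}g^j<\operatorname{rk}g$ for every $j$. Then for almost every $\pi\in P$ and every $\pi'\in P$,*

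$$F(g(\cdot,\pi'))=F(g(\cdot,\pi))\ \Longrightarrow\ g(\cdot,\pi')=g(\cdot,\pi).\tag{15}$$

The proof lets derivations act on Kähler differentials, following Ax [18]. It also uses the following standard facts [19, Appendix D]. Let $\mathcal D$ be a filtered ring whose associated graded ring is commutative and Noetherian. Every finitely generated $\mathcal D$-module has a *characteristic variety*. For $\mathcal D/\mathcal I$, this is the zero set of the principal symbols of the left ideal $\mathcal I$. In a short exact sequence, the characteristic variety of the middle term is the union of the other two.

**Proof.** Let $F$ have the property in Lemma 4. Suppose that, for some $g$, the set of $\pi$ for which (15) fails is not null.

*Step 1: an analytic competitor.* Each equality in (15) is equivalent to the vanishing of one analytic function of $(\pi,\pi')$, namely the squared $L^2$ distance over a closed ball in $X$. The pairs violating (15) therefore form a countable union of analytic submanifolds of $P\times P$. By Sard's theorem, one of them projects submersively to the first factor at some point. An analytic local section gives a ball $P_0\subset P$ and a model $\tilde g(x,\pi)=g(x,\pi'(\pi))$ with

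$$F(\tilde g)=F(g),\qquad \tilde g(\cdot,\pi)\ne g(\cdot,\pi)\quad\text{for all }\pi\in P_0.$$

We have $\operatorname{rk}\tilde g^j\le\operatorname{rk}g^j<\operatorname{rk}g$. After shrinking $P_0$, Lemma 1 gives analytic vector fields $\xi_j,\tilde\xi_j$ on $P_0$ such that

$$\xi_jg^j=0,\qquad \tilde\xi_j\tilde g^j=0,\qquad \xi_jg\ne0,\qquad \tilde\xi_jg\ne0.\tag{16}$$

*Step 2: there are few linear relations.* Let $\mathcal K$ be the fraction field of the analytic functions on $X\times P_0$, and let $\mathcal K_0$ be that of $P_0$. Let $\mathbf d:\mathcal K\to\mathcal V$ be the Kähler differential of $\mathcal K$ over $\mathcal K_0$.

Consider the indexed family $\mathcal L$ of all $g^j$ and $F_I(g)$. If $\tilde g$ depends on $x$, include also all $\tilde g^j$ and $F_I(\tilde g)$, and put $s=2$. Otherwise these elements have zero differential, and we put $s=1$.

The part of $\mathcal L$ with $|I|\le\nu$ has $s(M_\nu+\ell)$ members. Fixing a generic $\pi$ turns each of its subfamilies that is algebraically dependent over $\mathcal K_0$ into one that is dependent over $\mathbb R$. By Lemma 4, its transcendence degree over $\mathcal K_0$ is thus at least $s(M_\nu-\ell)$. In characteristic zero this degree equals the dimension of the span of the differentials. Since $\nu$ is arbitrary, *the $\mathcal K$-linear relations among the differentials of $\mathcal L$ form a space of dimension at most $4\ell$.*

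*Step 3: there are many linear relations.* The derivations $\partial_i=\partial/\partial\pi_i$ preserve $\mathcal K_0$. The rule

$$\partial_i(f\,\mathbf dh)=(\partial_if)\,\mathbf dh+f\,\mathbf d(\partial_ih)$$

therefore makes $\mathcal V$ a module over the ring of differential operators $\mathcal D=\mathcal K[\partial_1,\dots,\partial_k]$. Filter $\mathcal D$ by order. Its associated graded ring is a polynomial ring over $\mathcal K$. Put

$$\gamma_I=\mathbf d\bigl(F_I(g)\bigr)-\sum_jF_{I+e_j}(g)\,\mathbf dg^j,$$

where $e_j$ is the $j$th unit multi-index. Define $\tilde\gamma_I$ in the same way from $\tilde g$. The chain rule gives

$$\partial_i\gamma_I=\sum_j(\partial_ig^j)\,\gamma_{I+e_j},\qquad \partial_i\tilde\gamma_I=\sum_j(\partial_i\tilde g^j)\,\tilde\gamma_{I+e_j}.\tag{17}$$

Since $F(g)=F(\tilde g)$, the element $\gamma_0-\tilde\gamma_0$ is a $\mathcal K$-linear combination of the $\mathbf dg^j$ and $\mathbf d\tilde g^j$. The fields in (16) have coefficients in $\mathcal K_0$, so $\xi_j\,\mathbf dg^j=0$ and $\tilde\xi_j\,\mathbf d\tilde g^j=0$.

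Let $\Sigma$ be the product of the symbols of these $2\ell$ fields. By the quoted facts, $\Sigma$ vanishes on the characteristic variety of $\mathcal D(\gamma_0-\tilde\gamma_0)$. Hence, for every large $N$, some operator $L_N$ with principal symbol $\Sigma^N$ satisfies

$$L_N\gamma_0-L_N\tilde\gamma_0=0.\tag{18}$$

By (17), $L_N\gamma_0=\sum_{|I|\le2\ell N}\lambda_I\gamma_I$. In indeterminates $T_1,\dots,T_\ell$, the top coefficients are given by

$$\sum_{|I|=2\ell N}\lambda_IT^I=\prod_{j=1}^\ell\Bigl(\sum_lT_l\,\xi_jg^l\Bigr)^N\Bigl(\sum_lT_l\,\tilde\xi_jg^l\Bigr)^N.$$

This polynomial is nonzero by (16). So (18) is a linear relation among the differentials of $\mathcal L$, in which the highest order of a term $\mathbf d(F_I(g))$ is exactly $2\ell N$. The relations for different $N$ are therefore linearly independent. This contradicts Step 2. □

**Corollary 1.** *Let $F$ have the property in Theorem 2. Let $a(x,\theta)$ and $b(x,w)$ be scalar or vector submodels of positive rank, not both constant in $x$, with $(a,b)$ taking values in $\Omega$. For almost every $(\theta,w)$, the output $F(a,b)$ determines $a(\cdot,\theta)$ and $b(\cdot,w)$ among all parameter values. If the KD submodel is globally identifiable, the output therefore determines $\theta$.*

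**Proof.** The model $g=(a,b)$ has rank $\operatorname{rk}a+\operatorname{rk}b$. Each of its components has rank at most $\max(\operatorname{rk}a,\operatorname{rk}b)$. Apply Theorem 2. □

The same proof applies to three or more submodels. In a model with several outputs, it is enough that one output be formed by such an $F$.

## 5. Parameter redundancy

The methods of [1,5] count the redundant parameters of one model at a time. We now bound the part of this count that is due to the coupling, without assuming an anchor. Couplings are again as in Section 2.

**Theorem 3.** *If $F$ is curved, then all scalar submodels $a,b$ of positive rank satisfy*

$$\operatorname{rk}a+\operatorname{rk}b-1\ \le\ \operatorname{rk}c\ \le\ \operatorname{rk}a+\operatorname{rk}b.$$

**Proof.** The upper bound follows from $\mathcal N(a)\oplus\mathcal N(b)\subset\mathcal N(c)$.

Since both ranks are positive, the map $(x,\theta,w)\mapsto(x,a,b)$ is generically a submersion. We can thus choose $(x_0,\theta_0,w_0)$ at which $F_uF_v\ne0$, $d_wb\neq0$ and the rank of $b$ is attained. Restrict $w$ to the local hypersurface $b(x_0,w)=b(x_0,w_0)$, and call the restricted models $b'$ and $c'$. Then $\operatorname{rk}b'\ge\operatorname{rk}b-1$, and $x_0$ is an anchor. By Theorem 1,

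$$\operatorname{rk}c\ge\operatorname{rk}c'=\operatorname{rk}a+\operatorname{rk}b'\ge\operatorname{rk}a+\operatorname{rk}b-1.\qquad\square$$

Thus the defects of a coupling, over submodels of positive rank on open subsets of $X$, are either unbounded or at most one. No intermediate behavior occurs.

**Corollary 2.** *Consider a multiple-output model $c^i=F^i(x,a^i(x,\theta),b^i(x,w))$, $1\le i\le m$, in which every $F^i$ is curved. If all $a^i$ and $b^i$ have positive rank, then $\delta\le m$. If every channel has an anchor, then $\delta=0$.*

**Proof.** At a generic parameter, the natural map

$$\frac{\mathcal N(c)}{\mathcal N(a)\oplus\mathcal N(b)}\longrightarrow\bigoplus_{i=1}^m\frac{\mathcal N(c^i)}{\mathcal N(a^i)\oplus\mathcal N(b^i)}$$

is injective. Apply Theorem 3 or Theorem 1 to each channel. □

**Example 3.** (Sharpness.) Let $F=u^2+uv+v^2$, and let $a$ and $b$ range over all polynomials of degree at most $d$ in one variable. Each has rank $d+1$. The output has degree at most $2d$, so $\operatorname{rk}c\le2d+1$. Hence $\delta=1$ for every $d$. Taking $m$ independent copies gives $\delta=m$ in Corollary 2.

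**Example 4.** (Analyticity is needed.) Keep this $F$, and let $\varphi_1,\dots,\varphi_p$ be nonzero smooth functions with disjoint supports. For $a=\sum\theta_i\varphi_i$ and $b=\sum w_i\varphi_i$,

$$c=\sum_i(\theta_i^2+\theta_iw_i+w_i^2)\,\varphi_i^2.$$

The defect is $p$.

**Example 5.** (Three submodels.) The function $u_1^2+u_2^2+u_3^2+u_1u_2+u_2u_3+u_3u_1$ is curved in each pair of variables. Three general polynomials of degree at most $d$ have total rank $3d+3$, while the output has rank at most $2d+1$. So pairwise curvature does not bound the defect of three submodels, although Theorem 2 still applies to generic couplings.

## 6. Conclusion

For two scalar analytic submodels coupled pointwise, the curvature (3) decides whether the coupling can create unbounded redundancy. Sums, products and all other flat couplings can. A curved coupling creates at most one redundant parameter between submodels of positive rank, and none in the presence of an anchor. Almost every coupling of the form (13) also preserves global identifiability, under the hypotheses of Corollary 1.

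Two questions remain open.

(1) The results are structural and hold at generic parameters. They give no lower bound for the nonzero eigenvalues of the Fisher information. In Example 2 the smallest eigenvalue is $O(\varepsilon^2)$, and conditioning may also deteriorate as the DD submodel grows. Quantitative bounds would be needed to choose a coupling for noisy data.

(2) Our submodels receive the same input and are coupled at their outputs. A corresponding classification is still lacking for serial couplings, for feedback through unobserved states, and for specific couplings that mix the channels of vector-valued submodels.

## References

[1] Z.-Y. Ran, B.-G. Hu, Determining structural identifiability of parameter learning machines, Neurocomputing 127 (2014) 88–97.

[2] S.-H. Yang, B.-G. Hu, P.-H. Cournède, Structural identifiability of generalized constraint neural network models for nonlinear regression, Neurocomputing 72 (2008) 392–400.

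[3] B.-G. Hu et al., A generalized-constraint neural network model: associating partially known relationships for nonlinear regressions, Inf. Sci. 179 (2009) 1929–1943.

[4] T.J. Rothenberg, Identification in parametric models, Econometrica 39 (1971) 577–591.

[5] E.A. Catchpole, B.J.T. Morgan, Detecting parameter redundancy, Biometrika 84 (1997) 187–196.

[6] T.E. Loman, A.P. Browning, R.E. Baker, Structural functional identifiability and model discovery in differential equation models, arXiv:2606.30289, 2026.

[7] M. Plumlee, Bayesian calibration of inexact computer models, J. Am. Stat. Assoc. 112 (2017) 1274–1285.

[8] Y. Yin et al., Augmenting physical models with deep networks for complex dynamics forecasting, in: International Conference on Learning Representations, 2021.

[9] N. Takeishi, Sharpness-aware hybrid model learning for architecture-agnostic parameter estimation, arXiv:2602.06837, 2026.

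[10] G. Elekes, L. Rónyai, A combinatorial problem on polynomials and rational functions, J. Combin. Theory Ser. A 89 (2000) 1–20.

[11] O.E. Raz, J. Zahl, On the dimension of exceptional parameters for nonlinear projections, and the discretized Elekes–Rónyai theorem, arXiv:2108.07311, 2021.

[12] C. Pohoata, Split primes and the Elekes–Rónyai problem, arXiv:2606.13619, 2026.

[13] J.V. Pereira, L. Pirio, An invitation to web geometry, arXiv:1107.0595, 2011.

[14] A.J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, SIAM J. Control 12 (1974) 43–52.

[15] C.L. Siegel, Meromorphe Funktionen auf kompakten analytischen Mannigfaltigkeiten, Nachr. Akad. Wiss. Göttingen (1955) 71–77.

[16] P. Griffiths, J. Harris, Principles of Algebraic Geometry, Wiley, New York, 1978.

[17] O. Le Gal, A generic condition implying o-minimality for restricted $C^\infty$-functions, Ann. Fac. Sci. Toulouse Math. 19 (2010) 479–492.

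[18] J. Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971) 252–268.

[19] R. Hotta, K. Takeuchi, T. Tanisaki, D-Modules, Perverse Sheaves, and Representation Theory, Birkhäuser, Boston, 2008.
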